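\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{notation}{Notation}[section]

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ts}{\mathrm{ts}}
\newcommand{\low}{\ell_{\mathrm{low}}}

\title{Alternate Training with Arbitrary Schedules:\\ Sharp Convergence Conditions and Rates for ATE-SG}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
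The ATE-SG method of Bellavia, Della Santa and Papini trains a multi-task neural network by stochastic gradient phases that act in turn on the shared and on the task-specific weights. We determine which schedules of phases and learning rates make this method converge on smooth nonconvex losses, and how fast. For square-summable rates, the gradient norm has lower limit zero almost surely as soon as the rates of each of the two groups have an infinite sum. Bounded gradients and monotone rates are not needed, and the phases may be chosen adaptively. For any number of parameter blocks, we give a necessary and sufficient condition on a prescribed square-summable schedule for this conclusion, and another one for convergence of the whole gradient sequence. For every prescribed schedule with rates at most the inverse smoothness constant, we also find the worst-case finite-time performance, up to factors depending only on the number of blocks. The convergence statements extend to the shuffled method used in practice.
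\end{abstract}

\section{Introduction}\label{sec:intro}

In a hard-parameter sharing Multi-Task Neural Network (MTNN), a common trunk feeds one branch for each task, and training minimizes a weighted sum $\ell$ of the task losses. Bellavia, Della Santa and Papini \cite{BDP} proposed to run the Stochastic Gradient (SG) method for $E_0$ epochs on the trunk alone, then for $E_{\ts}$ epochs on the branches alone, and so on. The method is called Alternate Through the Epochs SG (ATE-SG). Their main result \cite[Theorem 3.5]{BDP} is that $\liminf_i\|\nabla\ell(w^{(i)})\|=0$ almost surely (a.s.). Besides the usual hypotheses for SG, it requires uniformly bounded mini-batch gradients, phases of fixed length, monotone learning rates within each group of weights, and divergence of the sum of the smallest rates of the cycles. No convergence rate is given for ATE-SG, the implemented version is not analyzed, and adaptive phase lengths are left for future work.

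ATE-SG is a Block Coordinate Descent (BCD) method, and the related results are of two kinds. Results of the first kind give upper bounds for a particular rule of block selection. For cyclic stochastic updates with comparable learning rates, Xu and Yin \cite{XY} prove convergence in expectation, and Cai et al.\ \cite{CSWD} obtain nonconvex rates, with and without variance reduction. Several consecutive steps on a randomly drawn block are analyzed in \cite{MISA}, without-replacement traversal of parameter masks in \cite{OMGD}, and AdaGrad steps under cyclic, random and greedy rules in \cite{Ser}. The closest recent result is due to Tran and Vicente \cite[Theorem 3.1]{TV}, whose method can also alternate among objectives. For $J$ cycles with $\nu$ steps per block, step size $J^{-1/2}$, and stochastic gradients with bounded second moment, they bound the expected squared gradient by $O(\nu^2/\sqrt J)$. Unbounded gaps between the updates of a block are allowed by the quasi-cyclic rule of Tseng and Bertsekas \cite{TB}, in a deterministic convex setting.

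Results of the second kind describe what cannot be achieved. Powell \cite{Pow} showed that exact block minimization can fail with three blocks, whereas Grippo and Sciandrone \cite{GS} showed that its limit points are stationary with two. Drori and Shamir \cite{DS} proved that the rate of Ghadimi and Lan \cite{GL} is tight for SG, which has a single block. We are not aware of earlier work that characterizes the convergent schedules of block SG, or that gives matching bounds for each schedule.

\subsection{Contribution}

We allow $m$ blocks with arbitrary nonnegative learning rates. To each schedule we attach an explicit \emph{effective training time} $S_n$ (Definition \ref{def:S}), and we prove the following.

\begin{itemize}
\item For square-summable rates, $S_n\to\infty$ implies $\liminf_i\|\nabla\ell(w^{(i)})\|=0$ a.s.\ (Theorem \ref{thm:as}). With two blocks, this condition only says that the rates of each block have an infinite sum. Thus the four extra hypotheses of \cite[Theorem 3.5]{BDP} listed above can all be dropped, and adaptive phases are covered (Corollary \ref{cor:ate}).

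\item The whole gradient sequence tends to zero if the schedule is \emph{balanced}, in the sense of Definition \ref{def:S}. For prescribed schedules, each of the two conditions is also necessary for its conclusion to hold on all smooth losses (Theorem \ref{thm:nec}). In particular, the hypotheses of \cite{BDP} do not imply that the gradients tend to zero.

\item For every prescribed schedule with rates at most $1/L$, the worst-case value of $\E\min_{i\le N}\|\nabla\ell(w^{(i)})\|^2$ is
\[
\min_{0\le n\le N}\frac{\Delta+LM_1\sum_{i<n}\eta_i^2}{S_n+1/L},
\]
up to factors depending only on $m$ (Theorems \ref{thm:upper} and \ref{thm:lower}). Here $L$ is the smoothness constant, $\Delta$ the initial gap, $M_1$ the noise variance, and $\eta_i$ the largest rate at step $i$. For the best tuned ATE-SG, with $J$ cycles whose shorter phase has $\nu$ steps, the order is $L\Delta/J+\sqrt{L\Delta M_1/(\nu J)}$, capped at $L\Delta$ (Corollary \ref{cor:complexity}).

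\item The convergence statements hold for the implemented ATE-SG, which splits the data at each epoch, with cube-summable rates and any order of the data (Theorem \ref{thm:shuffle}).
\end{itemize}

Section \ref{sec:model} sets up the model and defines $S_n$. Section \ref{sec:training} proves the convergence results. Section \ref{sec:worst} constructs the matching examples, which is the larger part of the work. Section \ref{sec:conclusion} discusses what remains open, and Appendix \ref{app:impl} treats the implemented method.

\section{Multi-Task Neural Networks and Training Schedules}\label{sec:model}

The parameters of an MTNN with $K$ tasks are $w=(w_0,w_{\ts})\in\R^p$, where $w_0$ is shared and $w_{\ts}=(w_1,\dots,w_K)$ is task-specific. The training loss is $\ell(w)=\sum_{k=1}^K\lambda_k\ell_k(w_0,w_k)$, and $\ell(\B;w)$ denotes the same loss on a mini-batch $\B$. The only property of $\ell$ that we use is the following.

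\begin{itemize}
\item[(A1)] $\ell$ is differentiable, $\ell\ge\low$, and $\nabla\ell$ is $L$-Lipschitz for some $L>0$.
\end{itemize}

The four partial Lipschitz conditions of \cite{BDP} imply that $\nabla\ell$ is Lipschitz, with $L$ the sum of the four constants. We recall two standard consequences of (A1):
\begin{equation}\label{eq:smooth}
\ell(w+d)\le\ell(w)+\nabla\ell(w)^Td+\tfrac L2\|d\|^2,\qquad
\|\nabla\ell(w)\|^2\le 2L\,(\ell(w)-\low).
\end{equation}

Let the coordinates of $w$ be partitioned into blocks $b=1,\dots,m$, with partial gradients $\nabla_b\ell$. ATE-SG uses the two blocks $w_0$ and $w_{\ts}$. Finer partitions describe branch-wise or layer-wise training.

\begin{definition}[Schedule]
A \emph{schedule} is a family of learning rates $\eta_i^b\ge0$, for $i\ge0$ and $1\le b\le m$, such that
\[
0<\eta_i:=\max_b\eta_i^b\le\eta_{\max}
\]
for some constant $\eta_{\max}$. We denote by $H_i$ the diagonal matrix that multiplies block $b$ by $\eta_i^b$. A schedule is \emph{prescribed} if it is deterministic and fixed before training.
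\end{definition}

\subsection{Effective Training Time}

\begin{notation}[Windows]
A \emph{window} is a set $W=[j,k)=\{j,\dots,k-1\}$ with $0\le j<k$. We put $\overline W=\{j,\dots,k\}$ and
\[
T(W)=\sum_{i\in W}\eta_i,\qquad T_b(W)=\sum_{i\in W}\eta_i^b,\qquad T_{\min}(W)=\min_bT_b(W).
\]
We also write $Q_n=\sum_{i<n}\eta_i^2$.
\end{notation}

A window controls the full gradient when every block is trained in it, and when it is short enough for the gradient not to change much. The next definition weighs these two requirements.

\begin{definition}[Effective time and balance]\label{def:S}
The \emph{weight} of a window is
\[
\gamma(W)=\min\Big\{T_{\min}(W),\ \frac1{L^2\,T(W)}\Big\}.
\]
The \emph{effective training time} $S_n$ is the largest total weight of a family of disjoint windows contained in $[0,n)$. We set $S_0=0$ and $S_\infty=\lim_nS_n$.

A schedule is \emph{balanced} if $\sum_i\eta_i=\infty$ and there are $R,r>0$ such that $T_{\min}(W)\ge r$ for every window with $T(W)\ge R$.
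\end{definition}

Since $T_{\min}\le T$, we always have $\gamma(W)\le1/L$. Whether $S_\infty$ is finite does not depend on $L$. If all nonzero rates are equal, then $S_\infty=\infty$ holds under the quasi-cyclic rule of \cite{TB}, which asks for consecutive windows $W_h$, each updating every block, with $\sum_h1/|W_h|=\infty$.

With two blocks, the penalty on long windows disappears.

\begin{proposition}[Two blocks]\label{prop:two}
Let $m=2$.
\begin{enumerate}
\item[i)] If $\eta_i\le1/L$ for all $i$, every window $W$ contains disjoint windows of total weight at least $\frac19\min\{T_{\min}(W),1/L\}$.
\item[ii)] For any schedule, $S_\infty=\infty$ if and only if $\sum_i\eta_i^1=\sum_i\eta_i^2=\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
i) Multiplying the rates by $L$, we may assume $L=1$. If $T(W)<1$, then $\gamma(W)=T_{\min}(W)$. Otherwise, since $\eta_i\le1$, we can cut $W$ into consecutive windows $W'$ with $1\le T(W')\le3$. In each piece choose a block with the larger value of $T_b(W')$ and call it the leader. The leader has $T_b(W')\ge T(W')/2\ge1/2$.

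If two adjacent pieces have different leaders, their union has $T_{\min}\ge1/2$ and $T\le6$, so its weight is at least $1/6$. If all pieces have the same leader, let $b$ be the other block. Then $\gamma(W')\ge\min\{T_b(W'),1/3\}\ge T_b(W')/9$ for every piece, and the weights add up to at least $T_{\min}(W)/9$.

ii) Clearly $S_\infty\le\sum_i\eta_i^b$ for each $b$. For the converse we may take $L=1/\eta_{\max}$. If both series diverge, there are infinitely many disjoint windows with $T_{\min}\ge1/L$, and i) applies to each of them.
\end{proof}

\section{Alternate Training}\label{sec:training}

From a deterministic point $w^{(0)}$, we consider the iteration
\begin{equation}\label{eq:iter}
w^{(i+1)}=w^{(i)}-H_i\,g^{(i)},
\end{equation}
where $g^{(i)}$ estimates $\nabla\ell(w^{(i)})$. Only the blocks of $g^{(i)}$ with a positive rate have to be computed. In ATE-SG, $g^{(i)}=\nabla\ell(\B_i;w^{(i)})$ for a freshly sampled batch $\B_i$, and the indices are split into a set $I_0$, where only $w_0$ has a positive rate, and a set $I_{\ts}$, where only $w_{\ts}$ does. In \cite{BDP} these sets consist of alternating phases of $tE_0$ and $tE_{\ts}$ indices, where $t$ is the number of batches per epoch. Phases of one index give the SAT-SG method of the same paper.

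We make the following assumption on the sampling.

\begin{itemize}
\item[(A2)] There is a filtration $\{\A_i\}$ such that $H_i$ is $\A_i$-measurable and $g^{(i)}$ is $\A_{i+1}$-measurable. Moreover, $\E[H_ig^{(i)}|\A_i]=H_i\nabla\ell(w^{(i)})$ and
\[
V_i:=\E\big[\|H_ig^{(i)}\|^2\,\big|\,\A_i\big]\le M_2\|H_i\nabla\ell(w^{(i)})\|^2+\eta_i^2\Big(M_1+M_3\big(\ell(w^{(i)})-\low\big)\Big)
\]
for some constants $M_2\ge1$ and $M_1,M_3\ge0$.
\end{itemize}

The active blocks and their rates may therefore depend on the whole past. For ATE-SG, the case $M_3=0$ is the second moment hypothesis of \cite[Lemma 3.4]{BDP}. The term with $M_3$ is taken from Khaled and Richt\'arik \cite{KR}. By \eqref{eq:smooth}, it makes the bound automatic, with $M_3=2L$, when the batch losses satisfy (A1) and have mean $\ell$.

\begin{notation}
We write $U_i=\ell(w^{(i)})-\low$ and
\[
D_i=\sum_b\eta_i^b\|\nabla_b\ell(w^{(i)})\|^2,\qquad
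\xi^{(i)}=H_i\big(g^{(i)}-\nabla\ell(w^{(i)})\big),\qquad
\Xi(W)=\max_{\substack{h,k\in\overline W\\ h\le k}}\Big\|\sum_{i=h}^{k-1}\xi^{(i)}\Big\|.
\]
Note that $\|H_i\nabla\ell(w^{(i)})\|^2\le\eta_iD_i$.
\end{notation}

\subsection{Almost Sure Convergence}

The first lemma is deterministic. It adapts to arbitrary windows the usual comparison between partial gradients and the full gradient over a cycle \cite[Lemma 3.3]{BT13}.

\begin{lemma}[Window estimate]\label{lem:window}
Under (A1), every sequence of the form \eqref{eq:iter} satisfies, for every window $W$ with first index $j$,
\begin{equation}\label{eq:window}
\gamma(W)\,\|\nabla\ell(w^{(j)})\|^2\le6m\sum_{i\in W}D_i+4mL^2\gamma(W)\,\Xi(W)^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $D=\sum_{i\in W}D_i$ and $\delta=\max_{i\in W}\|w^{(i)}-w^{(j)}\|$. By \eqref{eq:iter} and the Cauchy--Schwarz inequality,
\[
\delta\le\sum_{i\in W}\sqrt{\eta_iD_i}+\Xi(W)\le\sqrt{T(W)D}+\Xi(W).
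\]
For each $b$, let $i_b\in W$ minimize $\|\nabla_b\ell(w^{(i)})\|$. Since $\gamma(W)\le T_b(W)$,
\[
\gamma(W)\|\nabla_b\ell(w^{(j)})\|^2\le2\gamma(W)\big(\|\nabla_b\ell(w^{(i_b)})\|^2+L^2\delta^2\big)
\le2\sum_{i\in W}\eta_i^b\|\nabla_b\ell(w^{(i)})\|^2+2L^2\gamma(W)\delta^2.
\]
Sum over $b$, and use $\delta^2\le2T(W)D+2\Xi(W)^2$ and $L^2\gamma(W)T(W)\le1$. The coefficient of $D$ is then at most $2+4m\le6m$.
\end{proof}

Under (A1) and (A2), the first inequality in \eqref{eq:smooth} and the unbiasedness of the step give
\begin{equation}\label{eq:descent}
\E[U_{i+1}|\A_i]\le U_i-D_i+\tfrac L2V_i,\qquad \E[\xi^{(i)}|\A_i]=0,\qquad \E[\|\xi^{(i)}\|^2|\A_i]\le V_i.
\end{equation}
The second inequality in \eqref{eq:smooth} gives
\begin{equation}\label{eq:V}
V_i\le\eta_i^2\big(M_1+(2LM_2+M_3)U_i\big).
\end{equation}
As $\eta_i\le\eta_{\max}$, induction shows that $U_i$, $D_i$ and $V_i$ are integrable. We combine these facts with a classical result.

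\begin{theorem}[Robbins--Siegmund \cite{RS}]\label{thm:RS}
Let $U_i,\alpha_i,\beta_i,D_i$ be nonnegative and $\A_i$-measurable, with $\E[U_{i+1}|\A_i]\le(1+\alpha_i)U_i+\beta_i-D_i$. Almost surely on the event $\{\sum_i(\alpha_i+\beta_i)<\infty\}$, the sequence $U_i$ has a finite limit and $\sum_iD_i<\infty$.
\end{theorem}

\begin{theorem}[Convergence]\label{thm:as}
Assume (A1) and (A2). Almost surely on the event $\{\sum_i\eta_i^2<\infty\}$, the sequence $\ell(w^{(i)})$ converges and the following implications hold:
\begin{enumerate}
\item[i)] if $S_\infty=\infty$, then $\liminf_{i\to\infty}\|\nabla\ell(w^{(i)})\|=0$;
\item[ii)] if the schedule is balanced, then $\lim_{i\to\infty}\|\nabla\ell(w^{(i)})\|=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work on the stated event and discard null sets. By \eqref{eq:descent}, \eqref{eq:V} and Theorem \ref{thm:RS}, $U_i$ converges and $\sum_iD_i<\infty$. Then $\sum_iV_i<\infty$ by \eqref{eq:V}. A square-integrable martingale converges a.s.\ on the event where its conditional variances have a finite sum, so $\sum_i\xi^{(i)}$ converges.

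Put $d_i=6mD_i$ and $\omega_j=4mL^2\sup_{k\ge h\ge j}\|\sum_{i=h}^{k-1}\xi^{(i)}\|^2$. By Lemma \ref{lem:window}, every window $W$ with first index $j$ satisfies
\begin{equation}\label{eq:path}
\gamma(W)\big(\|\nabla\ell(w^{(j)})\|^2-\omega_j\big)\le\sum_{i\in W}d_i,
\qquad\text{where}\quad \sum_id_i<\infty,\quad\omega_j\to0.
\end{equation}
The rest of the proof uses only \eqref{eq:path}, along a fixed trajectory.

i) If the lower limit is positive, there are $\varepsilon>0$ and $j_0$ such that $\|\nabla\ell(w^{(j)})\|^2-\omega_j\ge\varepsilon$ for $j\ge j_0$. In a disjoint family, at most $j_0$ windows start before $j_0$, and each has weight at most $1/L$. Applying \eqref{eq:path} to the others gives $S_\infty\le j_0/L+\varepsilon^{-1}\sum_id_i<\infty$.

ii) The shortest window starting at $j$ with $T(W)\ge R$ has $T(W)\le R+\eta_{\max}$. Its weight is therefore at least $\gamma_0=\min\{r,L^{-2}(R+\eta_{\max})^{-1}\}$. Hence $\|\nabla\ell(w^{(j)})\|^2\le\omega_j+\gamma_0^{-1}\sum_{i\ge j}d_i\to0$.
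\end{proof}

For $m=1$, part ii) is the classical convergence theorem for SG; see \cite{BT00}. For $m=2$ we obtain the following strengthening of \cite[Theorem 3.5]{BDP}.

\begin{corollary}[ATE-SG convergence]\label{cor:ate}
Consider ATE-SG under (A1) and (A2), with arbitrary, possibly adaptive, phase lengths and learning rates. If a.s.
\begin{equation}\label{eq:RM}
\sum_{i\in I_0}\eta_i=\infty,\qquad\sum_{i\in I_{\ts}}\eta_i=\infty,\qquad\sum_i\eta_i^2<\infty,
\end{equation}
then $\liminf_i\|\nabla\ell(w^{(i)})\|=0$ a.s. If, in addition, the phase lengths are bounded and there is $\kappa$ such that $\eta_i\le\kappa\eta_j$ whenever $i\ge j$, then $\nabla\ell(w^{(i)})\to0$ a.s.
\end{corollary}

\begin{proof}
The first claim follows from Proposition \ref{prop:two}.ii) and Theorem \ref{thm:as}.i). For the second, choose $P$ such that any $P$ consecutive indices update both blocks. Fix a window $W$ and a block $b$. Associate each $i\in W$, except the first $P$, with the last index $j\le i$ that updates $b$. Then $j\in W$, $\eta_i\le\kappa\eta_j$, and each $j$ is used at most $P$ times. Thus $T(W)\le P\eta_{\max}+P\kappa\,T_b(W)$, so the schedule is balanced.
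\end{proof}

\subsection{Convergence Rate}

For a prescribed schedule and $\Delta>0$, define
\begin{equation}\label{eq:Phi}
\Phi_N=\min_{0\le n\le N}\frac{\Delta+LM_1Q_n}{S_n+1/L}.
\end{equation}

\begin{theorem}[Upper bound]\label{thm:upper}
Assume (A1), (A2) with $M_3=0$, and $\ell(w^{(0)})-\low\le\Delta$. For every prescribed schedule with $\eta_i\le1/(LM_2)$ and every $N\ge0$,
\[
\E\Big[\min_{0\le i\le N}\|\nabla\ell(w^{(i)})\|^2\Big]\le142\,m\,\Phi_N.
\]
\end{theorem}

\begin{proof}
Let $n$ attain the minimum in \eqref{eq:Phi}, and put $P=\Delta+LM_1Q_n$. By (A2) and the bound on the rates, $LV_i\le D_i+LM_1\eta_i^2$. Summing the expectations in \eqref{eq:descent}, we get
\[
\sum_{i<n}\E D_i\le2\Delta+LM_1Q_n\le2P,\qquad\text{and then}\qquad L\sum_{i<n}\E V_i\le2P.
\]
If $W$ starts at $j$, then $\Xi(W)\le2\max_{k\in\overline W}\|\sum_{i=j}^{k-1}\xi^{(i)}\|$. Doob's $L^2$ inequality therefore gives $\E[\Xi(W)^2]\le16\sum_{i\in W}\E V_i$. Let $\mathcal F$ be a disjoint family attaining $S_n$. Summing \eqref{eq:window} over $\mathcal F$ and using $\gamma\le1/L$,
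\begin{equation}\label{eq:avg}
\sum_{W\in\mathcal F}\gamma(W)\,\E\|\nabla\ell(w^{(\min W)})\|^2\le12mP+128mP.
\end{equation}
Add the inequality $L^{-1}\|\nabla\ell(w^{(0)})\|^2\le2\Delta\le2mP$, and divide by the total weight $S_n+1/L$.
\end{proof}

\begin{remark}
The proof bounds a weighted average whose weights are known in advance. An iterate drawn at random with these weights satisfies the same bound, so no full gradient is needed to select the output.

Moreover, removing from \eqref{eq:avg} the windows that start before $j_0$ gives $(S_n-j_0/L)\,\E\inf_{i\ge j_0}\|\nabla\ell(w^{(i)})\|^2\le140mP$. Hence, in the setting of Theorem \ref{thm:upper}, $\Phi_N\to0$ implies $\liminf_i\|\nabla\ell(w^{(i)})\|=0$ a.s., even when $\sum_i\eta_i^2=\infty$.
\end{remark}

\section{Worst-Case Examples}\label{sec:worst}

We now show that Theorems \ref{thm:as} and \ref{thm:upper} are sharp for each prescribed schedule. The examples keep a large partial gradient in a block that is being neglected. The other blocks have small partial gradients, and their slow motion moves the large component elsewhere before that block is trained.

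In the constructions we take $L=1$ and $\eta_i\le1$. This is no restriction. For general $L$, one builds the example for the rates $L\eta_i^b$ and the constants $\Delta/L$ and $M_1/L^2$, and then multiplies the loss and the estimators by $L$. The iterates are unchanged, and both $\Phi_N$ and the squared gradients are multiplied by $L^2$.

\subsection{Losses with Prescribed Gradients}

We need a Whitney-type extension that preserves a lower bound. Such results are known \cite{THG,DS}. We include a short proof, based on the convex envelope formula of \cite{ALM}.

\begin{lemma}[Interpolation]\label{lem:interp}
Let $(z_j,f_j,d_j)$ be a nonempty family in $\R^p\times\R\times\R^p$, and let $c\in\R$. Suppose that for all $j,k$
\[
|f_k-f_j-d_j^T(z_k-z_j)|\le\tfrac18\|z_k-z_j\|^2,\qquad\|d_k-d_j\|\le\tfrac18\|z_k-z_j\|,\qquad f_j-\tfrac12\|d_j\|^2\ge c.
\]
Then there is a function $\ell\ge c$ with $1$-Lipschitz gradient such that $\ell(z_j)=f_j$ and $\nabla\ell(z_j)=d_j$ for all $j$.
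\end{lemma}

\begin{proof}
Let $q_j^\pm(w)=f_j+d_j^T(w-z_j)\pm\frac12\|w-z_j\|^2$, so that $q_j^+\ge c$. With $\alpha=\|w-z_k\|$ and $\beta=\|w-z_j\|$,
\begin{align*}
q_k^+(w)-q_j^-(w)&=f_k-f_j-d_j^T(z_k-z_j)+(d_k-d_j)^T(w-z_k)+\tfrac12(\alpha^2+\beta^2)\\
&\ge-\tfrac14(\alpha+\beta)^2+\tfrac12(\alpha^2+\beta^2)\ge0.
\end{align*}
Let $G$ be the largest closed convex function below all the functions $\phi_k=q_k^++\frac12\|\cdot\|^2$. The functions $c+\frac12\|\cdot\|^2$ and $q_j^-+\frac12\|\cdot\|^2$ are convex, so they lie below $G$. Hence $\ell=G-\frac12\|\cdot\|^2$ satisfies $\ell\ge c$ and $q_j^-\le\ell\le q_j^+$. This gives the required values and gradients.

Each $\phi_k$ is a quadratic with Hessian $2\,\mathrm{Id}$, so the conjugate $G^*=\sup_k\phi_k^*$ is $\frac12$-strongly convex. Therefore $G$ is differentiable and
\[
(\nabla G(w)-\nabla G(w'))^T(w-w')\ge\tfrac12\|\nabla G(w)-\nabla G(w')\|^2.
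\]
Expanding the square shows that this is the inequality $\|\nabla\ell(w)-\nabla\ell(w')\|^2\le\|w-w'\|^2$.
\end{proof}

\begin{definition}[Admissible sequence]
A sequence $v_i=(v_i^1,\dots,v_i^m)\in[0,1]^m$, $i\ge0$, is \emph{admissible} for a schedule if
\begin{equation}\label{eq:adm}
\|v_{i+1}-v_i\|_\infty\le\frac{\eta_i}{8m}\,\min_bv_i^b\qquad\text{for all }i.
\end{equation}
Its \emph{cost} up to $n\le\infty$ is $C_n=\sum_{i<n}\sum_b\eta_i^b(v_i^b)^2$.
\end{definition}

The next lemma turns an admissible sequence into a sequence of gradients. In it, the noise raises the loss along a fresh coordinate at each step without changing the gradient. This device is due to Drori and Shamir \cite{DS}.

\begin{lemma}[Realization]\label{lem:real}
Let $\{v_i\}$ be admissible, $\varepsilon,\Delta>0$, $\sigma\ge0$, and $N\in\N\cup\{\infty\}$, with $N<\infty$ if $\sigma>0$. Suppose that
\begin{equation}\label{eq:budget}
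\varepsilon^2\,(C_n+m/2)\le\Delta+\sigma^2Q_n/8\qquad\text{for all integers }0\le n\le N.
\end{equation}
Then there is a problem satisfying (A1) with $L=1$, (A2) with $(M_1,M_2,M_3)=(\sigma^2,1,0)$, and $\ell(w^{(0)})-\low\le\Delta$, on which every trajectory has $\|\nabla\ell(w^{(i)})\|=\varepsilon\|v_i\|$ for all $i\le N$. If $\sigma=0$, then $p=m$ and the gradients are exact. Otherwise $p=m+N$.
\end{lemma}

\begin{proof}
Write $w=(x,y)\in\R^m\times\R^N$, omitting $y$ if $\sigma=0$. Assign the coordinate $x^b$ to block $b$, and the coordinate $y^i$, $0\le i<N$, to a block with $\eta_i^b=\eta_i$. Define $x_0=0$ and $x_{i+1}^b=x_i^b+\varepsilon\eta_i^bv_i^b$. Let $Y_n$ be the set of vectors $y$ with $y^i=\pm\sigma\eta_i$ for $i<n$ and $y^i=0$ for $i\ge n$. We apply Lemma \ref{lem:interp} to the data
\[
z=(x_n,y),\qquad f=-\varepsilon^2C_n+\sigma^2Q_n/8,\qquad d=(-\varepsilon v_n,0)\qquad(n\le N,\ y\in Y_n).
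\]

Take $j\le k$, $y\in Y_j$ and $y'\in Y_k$. Every coordinate of $x_i$ is nondecreasing in $i$, so
\[
r:=\sum_{i=j}^{k-1}\|x_{i+1}-x_i\|_1=\|x_k-x_j\|_1\le\sqrt m\,\|x_k-x_j\|.
\]
By \eqref{eq:adm}, $\varepsilon\|v_{i+1}-v_i\|_\infty\le\|x_{i+1}-x_i\|_1/(8m)$. Thus $\varepsilon\|v_h-v_i\|_\infty\le r/(8m)$ whenever $j\le h,i\le k$. It follows that $\varepsilon\|v_k-v_j\|\le\|x_k-x_j\|/8$ and that, for $h\in\{j,k\}$,
\[
\big|\varepsilon v_h^T(x_k-x_j)-\varepsilon^2(C_k-C_j)\big|
=\Big|\sum_{i=j}^{k-1}\varepsilon(v_h-v_i)^T(x_{i+1}-x_i)\Big|\le\frac{r^2}{8m}\le\frac18\|x_k-x_j\|^2.
\]
Also, $0\le\sigma^2(Q_k-Q_j)\le\|y'-y\|^2$. These inequalities give the first two hypotheses of Lemma \ref{lem:interp}, for both orders of the pair. The third holds with $c=-\Delta$ by \eqref{eq:budget}.

Let $\ell$ be the resulting function and $w^{(0)}=0$, so that $\ell(w^{(0)})=0$. For $i<N$, let $g^{(i)}$ be the exact gradient plus $\pm\sigma$ in the coordinate $y^i$, with independent fair signs. Use exact gradients afterwards. Then (A2) holds, and by induction $w^{(n)}\in\{x_n\}\times Y_n$ for $n\le N$.
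\end{proof}

\subsection{Sharpness of the Convergence Results}

We write $s_i=\sum_{j<i}\eta_j$, $\mu=32m$ and $(u)_+=\max\{u,0\}$. To check admissibility we use the inequality
\begin{equation}\label{eq:ratio}
\Big|\frac{A'}{B'}-\frac AB\Big|=\frac1B\Big|A'-A+\frac{A'}{B'}(B-B')\Big|\le\frac{|A'-A|+|B'-B|}{B},
\end{equation}
valid for $B,B'>0$ and $0\le A'\le B'$. The following lemma is the main step.

\begin{lemma}[Cost of a large gradient]\label{lem:cheap}
For every schedule with $\eta_i\le1$ there is an admissible sequence such that $\|v_i\|_\infty=1$ for all $i$ and
\[
C_n+m/2\le2\cdot10^5\,m^3\,(S_n+1)\qquad\text{for all }n.
\]
\end{lemma}

\begin{proof}
If some block is never updated, take $v_i$ constantly equal to the corresponding unit vector; its cost is zero. Otherwise define, with $1/0=\infty$,
\[
\rho_i^b=\inf\Big\{T(W)+\frac1{T_b(W)}\ :\ i\in\overline W\Big\},\qquad\rho_i=\max_b\rho_i^b.
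\]
The number $\rho_i^b$ measures how long block $b$ is neglected around step $i$. It is a discrete analogue of the critical radius used for Schr\"odinger operators \cite{Shen}. We have $2\le\rho_i^b<\infty$, the lower bound because $T_b\le T$. If $\overline W$ contains $i$ or $i+1$, then $W'=W\cup\{i\}$ is a window and $\overline{W'}$ contains both. Hence
\begin{equation}\label{eq:rholip}
|\rho_{i+1}^b-\rho_i^b|\le\eta_i,\qquad|\rho_{i+1}-\rho_i|\le\eta_i.
\end{equation}

\smallskip\noindent\emph{Step 1: the sequence.} Set
\[
v_i^b=\frac{\mu+(2\rho_i^b-\rho_i)_+}{\mu+\rho_i}.
\]
Then $\mu/(\mu+\rho_i)\le v_i^b\le1$ and $\|v_i\|_\infty=1$. By \eqref{eq:ratio} and \eqref{eq:rholip},
\[
|v_{i+1}^b-v_i^b|\le\frac{4\eta_i}{\mu+\rho_i}=\frac{\eta_i}{8m}\cdot\frac{\mu}{\mu+\rho_i},
\]
so the sequence is admissible. We compare both $S_n$ and $C_n$ with $Z_n=\sum_{i<n}\eta_i/\rho_i^2$.

\smallskip\noindent\emph{Step 2: $Z_n\le144S_n+4$.} Given $i<n$, choose for each $b$ a window with $i\in\overline W$ and $T(W)+1/T_b(W)\le2\rho_i$. The union $W_i$ of these $m$ windows is a window, and it is covered by the one that starts first together with the one that ends last. Therefore
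\[
i\in\overline{W_i},\qquad T(W_i)\le4\rho_i,\qquad T_{\min}(W_i)\ge\frac1{2\rho_i},\qquad\gamma(W_i)\ge\frac1{4\rho_i}.
\]
If $W_i\not\subset[0,n)$, then $s_n-s_i\le4\rho_i$, so $\rho_i\ge\max\{2,(s_n-s)/4\}$ for $s\in[s_i,s_{i+1}]$. These indices contribute to $Z_n$ at most $\int_0^\infty\max\{2,u/4\}^{-2}\,du=4$.

Among the remaining indices, select $k$ with the smallest $\rho_k$, remove every $i$ such that $W_i\cap W_k\ne\emptyset$, and repeat until no index is left. The selected windows are disjoint and lie in $[0,n)$. An index $i$ removed with $k$ has $\rho_i\ge\rho_k$ and $|s_i-s_k|\le T(W_i)+T(W_k)\le8\rho_i$. Since $\eta_i\le1\le\rho_i$, we get $\rho_i\ge\max\{\rho_k,|s-s_k|/9\}$ for $s\in[s_i,s_{i+1}]$. The indices removed with $k$ thus contribute at most
\[
\int_{\R}\max\{\rho_k,|u|/9\}^{-2}\,du=\frac{36}{\rho_k}\le144\,\gamma(W_k).
\]
Summing over the selected $k$ proves the claim.

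\smallskip\noindent\emph{Step 3: the cost.} Fix $b$ and let $\mathcal P=\{i<n:\rho_i^b>\rho_i/2\}$. We show that
\begin{equation}\label{eq:P}
\sum_{i\in\mathcal P}\eta_i^b\le64Z_n+\tfrac12.
\end{equation}
Cover the indices of $\mathcal P$ with $\rho_i>8$ by disjoint windows, from left to right. If $j$ is the first such index not yet covered, take the shortest window $W\subset[0,n)$ starting at $j$ with $T(W)\ge\rho_j/8$. If there is none, take $W=[j,n)$ and stop. In both cases $T(W)\le\rho_j/8+1\le\rho_j/4$. From $\rho_j/2<\rho_j^b\le T(W)+1/T_b(W)$ we obtain
\[
T_b(W)\le4/\rho_j\le1/2.
\]
By \eqref{eq:rholip} and the choice of $W$, we have $\rho_i\le9\rho_j/8$ for $i\in W$. Every window except possibly the last therefore satisfies
\[
\sum_{i\in W}\frac{\eta_i}{\rho_i^2}\ge\frac8{81\rho_j}\ge\frac{T_b(W)}{64}.
\]
The uncovered indices of $\mathcal P$ have $\rho_i\le8$, and so $\eta_i^b\le64\eta_i/\rho_i^2$. This proves \eqref{eq:P}.

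For $i\in\mathcal P$ we have $v_i^b\le1$, and for the other $i<n$ we have $v_i^b\le\mu/\rho_i$. Summing over $b$ and using Step 2,
\[
C_n+m/2\le m(\mu^2+64)Z_n+m\le1088\,m^3(144S_n+4)+m\le2\cdot10^5\,m^3(S_n+1).\qedhere
\]
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $L,\Delta>0$, $M_1\ge0$ and $N\in\N$, and let a schedule with $\eta_i\le1/L$ be prescribed. Then there is a problem satisfying (A1), (A2) with $M_2=1$ and $M_3=0$, and $\ell(w^{(0)})-\low\le\Delta$, on which every trajectory satisfies
\[
\min_{0\le i\le N}\|\nabla\ell(w^{(i)})\|^2\ge\frac c{m^3}\,\Phi_N.
\]
\end{theorem}

\begin{proof}
Reduce to $L=1$. Take the sequence of Lemma \ref{lem:cheap}, $\sigma^2=M_1$ and $\varepsilon^2=\Phi_N/(16\cdot10^5m^3)$. For $n\le N$,
\[
\varepsilon^2(C_n+m/2)\le\Phi_N(S_n+1)/8\le(\Delta+M_1Q_n)/8.
\]
Thus Lemma \ref{lem:real} applies, and the result follows from $\|v_i\|\ge1$.
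\end{proof}

\begin{theorem}[Necessity of the conditions]\label{thm:nec}
Let a schedule be prescribed. In each of the following cases there are a loss on $\R^m$ satisfying (A1) and a starting point such that the iteration \eqref{eq:iter}, with exact gradients, has a bounded gradient sequence with the stated property:
\begin{enumerate}
\item[i)] if $S_\infty<\infty$, then $\inf_i\|\nabla\ell(w^{(i)})\|>0$;
\item[ii)] if the schedule is not balanced, then $\limsup_i\|\nabla\ell(w^{(i)})\|>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $L=1/\eta_{\max}$ and reduce to $L=1$. Lemma \ref{lem:real}, with $\varepsilon=1$, $\sigma=0$, $N=\infty$ and $\Delta=C_\infty+m/2$, realizes any admissible sequence of finite cost. Part i) then follows from Lemma \ref{lem:cheap}.

In part ii) we may assume $\sum_i\eta_i=\infty$, since otherwise i) applies. For $h\ge1$ put $r_h=2^h$. As the schedule is not balanced, there are a window $W_h$ and a block $b_h$ with
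\[
T(W_h)\ge2r_h+1,\qquad T_{b_h}(W_h)\le1/r_h.
\]
Let $k_h$ be the first index with $s_{k_h}\ge s_{\min W_h}+r_h$, and put $u_{h,i}=|s_i-s_{k_h}|$. Then $k_h\to\infty$, and $u_{h,i}<r_h$ implies $i\in W_h$. Define
\[
v_{h,i}^b=\frac{\mu+\mathbf 1_{\{b=b_h\}}\,(r_h-u_{h,i})_+}{\mu+r_h+u_{h,i}}\in[0,1].
\]
From $i$ to $i+1$, the numerator and the denominator each change by at most $\eta_i$. By \eqref{eq:ratio}, this sequence is admissible for every fixed $h$. Since $|s-s_{k_h}|\le u_{h,i}+\mu$ for $s\in[s_i,s_{i+1}]$, its total cost is at most
\[
T_{b_h}(W_h)+m\mu^2\sum_i\frac{\eta_i}{(\mu+r_h+u_{h,i})^2}
\le\frac1{r_h}+m\mu^2\int_\R\frac{du}{(r_h+|u|)^2}=\frac{1+2m\mu^2}{2^h}.
\]
Now let $v_i^b=\sup_hv_{h,i}^b$. This sequence is admissible, because
\[
\|v_{i+1}-v_i\|_\infty\le\sup_h\|v_{h,i+1}-v_{h,i}\|_\infty\le\frac{\eta_i}{8m}\sup_h\min_bv_{h,i}^b\le\frac{\eta_i}{8m}\min_bv_i^b.
\]
Its cost is at most the sum of the costs above, which is finite. Finally, $\|v_{k_h}\|_\infty=1$ for all $h$.
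\end{proof}

\begin{remark}[The lower limit in \cite{BDP} is not a limit]
Take fixed phases, with $\eta_i$ proportional to $(i+1)^{-2/3}$ on $I_0$ and to $(i+1)^{-1}$ on $I_{\ts}$. These rates meet all the conditions of \cite[Theorem 3.5]{BDP}. On the windows $[j,j+\lceil j^{5/6}\rceil)$ we have $T\to\infty$ and $T_{\min}\to0$, so the schedule is not balanced. Theorem \ref{thm:nec}.ii) gives a smooth loss, with exact gradients that are bounded along the iterates, on which the gradients do not tend to zero.
\end{remark}

\begin{remark}[Three blocks]
Condition \eqref{eq:RM} has no direct analogue for $m=3$. Let $\eta_i=1/(i+1)$, and update one block at a time in phases ordered as $1,2,1,3,1,2,1,3,\dots$ Choose the lengths so that every phase has $T\ge1$ and the $h$-th phase of block $1$ has $T\ge h^2$. The rates of each block have an infinite sum. However, a window of positive weight contains a whole phase of block $1$, so $S_\infty\le\sum_h(Lh)^{-2}<\infty$ and Theorem \ref{thm:nec}.i) applies. This parallels the difference between two and three blocks for exact minimization \cite{Pow,GS}.
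\end{remark}

\subsection{Complexity of ATE-SG}

Consider ATE-SG as in \cite{BDP}, run for $J\ge1$ cycles. Thus $N=Jt(E_0+E_{\ts})$, and the shorter phase has $\nu=t\min\{E_0,E_{\ts}\}$ steps.

\begin{corollary}[ATE-SG complexity]\label{cor:complexity}
Fix $L,\Delta,M_1$, and let $M_2=1$ and $M_3=0$. The infimum, over prescribed rates $\eta_i\le1/L$, of the worst-case value of $\E\min_{i\le N}\|\nabla\ell(w^{(i)})\|^2$ is within absolute constant factors of
\[
\Psi=\min\Big\{L\Delta,\ \frac{L\Delta}J+\sqrt{\frac{L\Delta M_1}{\nu J}}\Big\}.
\]
This order is attained by the rate $\alpha/(tE_0)$ on $I_0$ and the rate $\alpha/(tE_{\ts})$ on $I_{\ts}$, where $\alpha=\min\{1/L,\sqrt{\nu\Delta/(LM_1J)}\}$, and $\alpha=1/L$ if $M_1=0$.
\end{corollary}

\begin{proof}
By Theorems \ref{thm:upper} and \ref{thm:lower}, it suffices to estimate $\Phi_N$. For the stated rates, each cycle has $T_{\min}=\alpha$ and $T=2\alpha$, so its weight is at least $\alpha/2$. Also $Q_N\le2J\alpha^2/\nu$. Taking $n=0$ and $n=N$ in \eqref{eq:Phi},
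\[
\Phi_N\le\min\Big\{L\Delta,\ \frac{2\Delta}{J\alpha}+\frac{4LM_1\alpha}\nu\Big\}\le6\Psi.
\]

Now take any rates and any $n\le N$. A window of positive weight contains two consecutive indices from different phases, and there are $2J-1$ such pairs. Hence $S_n+1/L\le2J/L$, which gives $\Phi_N\ge L\Delta/(2J)$. The Cauchy--Schwarz inequality, applied to the block with the shorter phases, gives $S_n\le\sqrt{\nu JQ_n}$. Since $\Delta+LM_1Q_n\ge\max\{\Delta,2\sqrt{L\Delta M_1Q_n}\}$, we also have
\[
\Phi_N\ge\min\Big\{\frac{L\Delta}2,\ \sqrt{\frac{L\Delta M_1}{\nu J}}\Big\}.
\]
The two lower bounds together give $\Phi_N\ge\Psi/4$.
\end{proof}

For equal phases and small $\varepsilon$, the number of steps needed to reach the level $\varepsilon^2$ is therefore $\Theta(\nu L\Delta\varepsilon^{-2}+L\Delta M_1\varepsilon^{-4})$. This has the order of the SG bound \cite{GL} exactly when $\nu=O(1+M_1/\varepsilon^2)$. Making one phase longer than the other does not improve the worst-case order per cycle.

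\section{Conclusion}\label{sec:conclusion}

The worst-case behavior of alternate training on smooth nonconvex losses is governed by the effective training time of the schedule. For square-summable rates, its divergence characterizes stationarity along a subsequence, while balance characterizes convergence of the whole gradient sequence. Together with the accumulated noise, the effective time also gives the finite-time rate. For ATE-SG, the conditions \eqref{eq:RM} suffice for stationarity along a subsequence however the phases are chosen.

Some questions remain open. Our upper and lower bounds differ by a factor of order $m^4$, which is constant for ATE-SG but matters for fine partitions. The rates are expressed through the global constant $L$, and do not exploit differences between the Lipschitz constants of the blocks. Finally, the negative results concern prescribed schedules and the whole class defined by (A1) and (A2). A particular architecture, or a schedule that reacts to the observed gradients, may do better.

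\appendix
\section{Convergence of the Implemented ATE-SG}\label{app:impl}

The experiments of \cite{BDP} use a variant that splits the training set into batches $\B_0,\dots,\B_{t-1}$ at each epoch and visits each batch once. Its steps are not conditionally unbiased, so (A2) is not available. We assume instead that every batch loss satisfies (A1), with common constants $L$ and $\low$, that $\ell=\frac1t\sum_\tau\ell(\B_\tau;\cdot)$ for every split, and that the learning rates are constant within each epoch.

In this appendix the index $e$ counts epochs, and $H_e$ is $t$ times the matrix of learning rates of epoch $e$. An epoch is then
\[
z_0=w^{(e)},\qquad z_{\tau+1}=z_\tau-\tfrac1tH_e\nabla\ell(\B_\tau;z_\tau)\quad(0\le\tau<t),\qquad w^{(e+1)}=z_t.
\]
This is one step of \eqref{eq:iter}, with $g^{(e)}=\frac1t\sum_\tau\nabla\ell(\B_\tau;z_\tau)$. The quantities $\eta_e$ and $S_n$, and the notion of balance, now refer to the schedule $\{H_e\}$. The proof below combines Lemma \ref{lem:window} with the standard one-epoch estimate for shuffled SG \cite{MKR,LMQ}.

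\begin{theorem}[Implemented ATE-SG]\label{thm:shuffle}
Let $\eta_e\le1/(2L)$ for all $e$, and $\ell(w^{(0)})-\low\le\Delta$. The following statements hold for every sequence of splits and every order of the batches.
\begin{enumerate}
\item[i)] Suppose that $\sum_e\eta_e^3<\infty$. If $S_\infty=\infty$, then $\liminf_e\|\nabla\ell(w^{(e)})\|=0$. If the schedule is balanced, then $\nabla\ell(w^{(e)})\to0$.
\item[ii)] If $L^3\sum_{e<n}\eta_e^3\le1/8$, then $\min_{e\le n}\|\nabla\ell(w^{(e)})\|^2\le34m\Delta/(S_n+1/L)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix an epoch and let $\delta=\max_\tau\|z_\tau-z_0\|$. By \eqref{eq:smooth} for the batch losses and Jensen's inequality, $\frac1t\sum_\tau\|\nabla\ell(\B_\tau;z_0)\|\le\sqrt{2LU_e}$. Hence $\delta\le\eta_e(\sqrt{2LU_e}+L\delta)$, and so $\delta^2\le8L\eta_e^2U_e$. The error $r=g^{(e)}-\nabla\ell(w^{(e)})$ has norm at most $L\delta$. Therefore
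\[
\eta_e\|r\|^2\le D'_e:=8L^3\eta_e^3U_e.
\]
Since $LH_e^2\preceq H_e$, the first inequality in \eqref{eq:smooth} gives
\[
U_{e+1}\le U_e-\nabla\ell(w^{(e)})^TH_eg^{(e)}+\tfrac12(g^{(e)})^TH_eg^{(e)}
=U_e-\tfrac12D_e+\tfrac12r^TH_er\le U_e-\tfrac12D_e+\tfrac12D'_e.
\]
It follows that, for every $n$,
\begin{equation}\label{eq:sh1}
U_n\le\Delta\exp\Big(4L^3\sum_{e<n}\eta_e^3\Big),\qquad\sum_{e<n}D_e\le2\Delta+\sum_{e<n}D'_e.
\end{equation}
Moreover $\|\xi^{(e)}\|^2=\|H_er\|^2\le\eta_eD'_e$, so $\Xi(W)^2\le T(W)\sum_{e\in W}D'_e$. As $L^2\gamma(W)T(W)\le1$, Lemma \ref{lem:window} yields
\begin{equation}\label{eq:sh2}
\gamma(W)\,\|\nabla\ell(w^{(\min W)})\|^2\le\sum_{e\in W}(6mD_e+4mD'_e).
\end{equation}

In case i), \eqref{eq:sh1} shows that $U_e$ is bounded and that $D'_e$ and $D_e$ are summable. Thus \eqref{eq:sh2} is \eqref{eq:path} with $\omega_j=0$, and the proof of Theorem \ref{thm:as} applies.

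In case ii), \eqref{eq:sh1} gives $U_e\le2\Delta$ for $e\le n$, then $\sum_{e<n}D'_e\le2\Delta$ and $\sum_{e<n}D_e\le4\Delta$. Sum \eqref{eq:sh2} over a family attaining $S_n$, and add $L^{-1}\|\nabla\ell(w^{(0)})\|^2\le2\Delta$. The right-hand side is at most $34m\Delta$, and the total weight is $S_n+1/L$.
\end{proof}

For example, let $E_0=E_{\ts}=E$, and run $n=2EJ$ epochs with $\eta_e=1/(2Ln^{1/3})$. Proposition \ref{prop:two}.i), applied to each cycle, gives $S_n\ge\frac J9\min\{E\eta_e,1/L\}$. Hence
\[
\min_{e\le n}\|\nabla\ell(w^{(e)})\|^2=O\big(L\Delta\,(n^{-2/3}+E/n)\big).
\]
The implemented method thus keeps the $n^{-2/3}$ rate of shuffled SG \cite{MKR} with phases of up to $n^{1/3}$ epochs.

\end{document}
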